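# Sufficient Reductions with Few Coordinates for Smooth Positive Error Densities: A Classification and a Characterization of Ellipticity

Claude

*Autonomous unpublished manuscript*

## Abstract

When the inverse predictors $X|Y$ are elliptically contoured with a common scatter matrix and centers in a $d$-dimensional affine subspace, $d$ linear functions and one quadratic function of $X\in\mathbb R^p$ form a sufficient reduction (Bura and Forzani 2015). This paper treats the converse problem. Let the errors $X-\mu_Y$ have densities, possibly depending on $Y$, in a family of positive $C^1$ densities that vanish at infinity. Let $0\le k\le d$ and $p\ge d+k+3$. If $k=d$ and the family has only one member, assume that member is $C^5$. We prove that (a) every regression with locations $\mu_Y$ in a $d$-dimensional affine subspace has a continuous, pointwise sufficient reduction with $d+k$ coordinates if and only if the family is of one of two explicit types, tilted elliptical or twisted normal; (b) the errors are then elliptically contoured given $k$ linear coordinates, and the reduction can be taken linear except for at most one quadratic coordinate; (c) for families closed under rescaling, $k=1$ gives exactly the elliptically contoured model. The range $k\le d$ is sharp.

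## 1 Introduction

A function $T$ of the predictor vector $X\in\mathbb R^p$ is a sufficient reduction for the regression of $Y$ on $X$ if $Y$ and $X$ are independent given $T(X)$ (Cook 2007). Model-based sufficient dimension reduction finds such functions by specifying the distribution of $X|Y$ and treating $Y$ as a parameter.

Suppose the centers $\mu_Y$ of $X|Y$ lie in a $d$-dimensional affine subspace. For normal $X|Y$ with constant variance, $d$ linear functions suffice (Cook and Forzani 2008). Bura and Forzani (2015) considered the elliptically contoured model

$$f_{X|Y}(x)=|\Delta|^{-1/2}g_Y\big[(x-\mu_Y)^T\Delta^{-1}(x-\mu_Y)\big].\tag{1}$$

They showed that the same linear functions become sufficient once a quadratic form is added, and that within (1) the quadratic form can be dropped only under normality with constant variance. Bura, Duarte and Forzani (2016) derived reductions for exponential families. The model-free theory of Lee, Li and Chiaromonte (2013) provides a minimal sufficient $\sigma$-field, but does not say when a few continuous functions generate it.

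The model-based results start from a distribution and derive its reduction. They leave open which distributions can be reduced at a small cost. Ellipticity might be one tractable case among many, with other nonlinear summaries serving other errors.

We show that there are no other summaries up to $2d$ coordinates. Our setting is that of positive, smooth error densities vanishing at infinity, with $p$ exceeding the number of coordinates by at least three. We list all families of errors for which $d+k\le 2d$ continuous coordinates suffice in every regression with $d$-dimensional locations. Nothing is assumed about symmetry, independence, moments or analyticity of the errors, or about the form of the reduction. Both the rotational symmetry of the errors and the linear-plus-quadratic form of the reduction are conclusions.

The closest statistical results are of two kinds. Dynkin (1951), Ferguson (1962) and Mattner (2000) describe location and location-scale families with nontrivial sufficient statistics when the coordinates are independent and identically distributed. Eberl (1983), Berk (1986) and Theorem 2 of Bura and Forzani (2015) characterize normality through linear statistics. Eaton's (1986) characterization of ellipticity concerns conditional means rather than sufficiency. We know of no earlier classification that allows both dependent errors and nonlinear statistics.

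Our proof is geometric. A rank argument in the spirit of Barankin and Katz (1959) shows that the score of the error density sends $d$-dimensional affine subspaces into $(d+k)$-dimensional ones. For $k=0$ such maps are the subject of the fundamental theorem of projective geometry. Smooth maps from a plane to three-space that send lines to plane curves were classified by Timorin (2012) and Petrushchenko and Timorin (2016). The idea of following the dimension of the image as the subspace grows appears, for holomorphic maps, in Gao and Ng (2024). Here the dimension is arbitrary and, except in one boundary case, the score is only continuous.

The classification is given in Section 2 and the characterization of (1) in Section 3. Section 4 treats the joint distribution of response and predictors, and Section 5 concludes. The longer proofs are in the Appendix.

### 1.1 Example: Contaminated normal errors

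Let $X=\Gamma\nu_Y+\varepsilon$, where $\Gamma$ is $p\times d$ and $\varepsilon$ is independent of $Y$ with

$$\varepsilon\sim(1-\pi)N_p(0,I)+\pi N_p(0,\Sigma),\qquad 0<\pi<1/2.\tag{2}$$

If $\Sigma$ is a multiple of $I$, this is a case of (1) and $d+1$ coordinates suffice. An arbitrarily small change of $\Sigma$ nearly doubles that number.

**Proposition 1** *With $D=I-\Sigma^{-1}$, the reduction $(\Gamma^TX,\ \Gamma^TDX,\ X^TDX)$, which has $2d+1$ coordinates, is sufficient. If $\Sigma$ has distinct eigenvalues and $p\ge2d+3$, then for some $\Gamma$ and $\nu_Y$ no continuous reduction with $2d$ coordinates is sufficient in the sense of (4) below.*

**Proof of Proposition 1:** The density of $\varepsilon$ is proportional to $e^{-|x|^2/2}(1+ce^{x^TDx/2})$ for a constant $c>0$. At $x-\Gamma\nu$ this equals $e^{-|x|^2/2}$ times a function of $\nu$ and the stated reduction, which proves sufficiency.

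Finite normal mixtures are identifiable (Yakowitz and Spragins 1968), so an affine map preserving (2) preserves both components. It is therefore orthogonal and commutes with $\Sigma$, and there are finitely many such maps. Every density listed in Theorem 1 below, with $k=d$, has infinitely many affine symmetries. Hence (2) is not on that list, and the second claim follows. ∎

The example shows that the classification below cannot extend to $2d+1$ coordinates.

## 2 Sufficient Reductions for a General Class of Error Distributions

We call a density on $\mathbb R^p$ *regular* if it is positive, continuously differentiable, and tends to zero at infinity. Let $\mathcal F$ be a nonempty family of regular densities. A *$j$-flat* is an affine subspace of dimension $j$. A *regression of order $d$* with errors in $\mathcal F$ is one for which

$$f_{X|Y=y}(x)=f_y(x-\mu_y),\qquad f_y\in\mathcal F,\tag{3}$$

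with all $\mu_y$ in one $d$-flat. A *reduction with $m$ coordinates* is a continuous map $T:\mathbb R^p\to\mathbb R^m$. It is *sufficient* if

$$T(x)=T(x')\ \Longrightarrow\ f_{X|Y=y}(x)/f_{X|Y=y}(x')\ \text{ does not depend on } y.\tag{4}$$

This is the factorization criterion imposed at every point, as in Barndorff-Nielsen and Pedersen (1968). Exceptional null sets cannot be allowed, since some continuous real function on $\mathbb R^p$ is one-to-one outside a null set (Denny 1964).

For $k\ge1$, we say that $\mathcal F$ is of *type $E_k$* (tilted elliptical) if, in some affine coordinate system, every member has the form

$$f(u,z)=e^{c^Tu}\,g(|u|^2,z),\qquad u\in\mathbb R^{p-k+1},\ z\in\mathbb R^{k-1}.\tag{5}$$

It is of *type $N_k$* (twisted normal) if, in some affine coordinate system, every member has the form

$$f(u,t,z)=e^{-|u|^2/2}\,g(t-\gamma|u|^2,z),\qquad u\in\mathbb R^{p-k},\ t\in\mathbb R,\ z\in\mathbb R^{k-1},\tag{6}$$

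with $\gamma\in\{0,1\}$. The coordinates, $c$ and $\gamma$ are common to the family, while $g$ may vary with $f$. Type $N_0$ means that $\mathcal F$ consists of one normal density. There is no type $E_0$.

**Theorem 1** *Let $d\ge1$, $0\le k\le d$ and $p\ge d+k+3$, and let $\mathcal F$ be a nonempty family of regular densities. If $k=d$ and $\mathcal F$ has only one member, assume that member is $C^5$. The following are equivalent.*

*(a) Every regression of order $d$ in which $Y$ takes $d+k+2$ values has a sufficient reduction with $d+k$ coordinates.*

*(b) For every $d$-flat there is one reduction with $d+k$ coordinates that is sufficient for all regressions (3) with locations in that flat. Its coordinates are affine functions, except for at most one quadratic.*

*(c) $\mathcal F$ is of type $E_k$ or $N_k$.*

In both types the errors are elliptically contoured given $k$ linear coordinates. In (6), $u$ is spherical given $(t,z)$. In (5), rotate $c$ onto the first axis; the rest of $u$ is then spherical given $(u_1,z)$.

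Type $E_1$ contains the regular densities of (1) and the generalized hyperbolic densities (Barndorff-Nielsen 1977). The skew-normal density is of type $N_1$ with $\gamma=0$, and the skew-$t$ is of type $E_2$ (see Azzalini and Capitanio 2014). With $\gamma=1$, type $N_1$ contains a rotationally symmetric version of the twisted normal of Haario, Saksman and Tamminen (1999).

The proof uses four lemmas. The first applies the Borsuk–Ulam theorem in the way familiar from nonlinear widths (DeVore, Howard and Micchelli 1989).

**Lemma 1** *Let $h_0,\dots,h_m$ be positive $C^1$ functions on a Euclidean space, with $\nabla\log h_0(\xi),\dots,\nabla\log h_m(\xi)$ affinely independent at some $\xi$. Let $T$ be continuous, and suppose that $T(x)=T(x')$ implies that $h_i(x)/h_i(x')$ does not depend on $i$. Then $T$ has at least $m$ coordinates.*

**Proof of Lemma 1:** The derivative at $\xi$ of $F=(\log h_i-\log h_0)_{i=1}^m$ is injective on some $m$-dimensional subspace. Thus $F(\xi+v)\ne F(\xi-v)$, and hence $T(\xi+v)\neq T(\xi-v)$, for all $v$ on a small sphere in that subspace. By the Borsuk–Ulam theorem, every continuous map from this sphere to $\mathbb R^{m-1}$ identifies two antipodal points. ∎

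Write $\psi_f=\nabla\log f$. We repeatedly use the following property.

**(R)** The range of $\psi_f$ contains a neighborhood of $0$. The same holds for the gradient of the restriction of $\log f$ to any flat.

To see this, choose $R$ with $\log f<\log f(0)-1$ on $|x|=R$. For $|b|<1/R$, the function $\log f(x)-b^Tx$ has an interior maximum on the ball, and $\psi_f=b$ there. The argument on a flat is the same.

Let $W$ be the space of functions $w(f,x)=c+v^T\psi_f(x)$ on $\mathcal F\times\mathbb R^p$, with $c\in\mathbb R$ and $v\in\mathbb R^p$. By (R), $\dim W=p+1$. For a flat $A$, set

$$W_A=\{w\in W:\ w=0\text{ on }\mathcal F\times A\},\qquad r(A)=p+1-\dim W_A .$$

Thus $r(A)$ is the largest number of affinely independent scores $\psi_f(x)$ with $f\in\mathcal F$ and $x\in A$. Let $r_j$ be the maximum of $r(A)$ over $j$-flats.

Let $U\subset W$ be a subspace of dimension at least two, and let $w\mapsto\ell_w$ be an injective linear map from $U$ to the affine functions on $\mathbb R^p$. We say that $U$ is *aligned with $\ell$ for $f$* on an open set $V$ if

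$$w(f,x)\,\ell_{w'}(x)=w'(f,x)\,\ell_w(x)\qquad\text{for all } w,w'\in U,\ x\in V.\tag{7}$$

In words, the members of $U$ are affine functions up to a common factor. We call $U$ *aligned* if, for one $\ell$, (7) holds for all $f\in\mathcal F$ on $V=\mathbb R^p$.

**Lemma 2** *If $r_{j+1}=r_j+1\le p-2$, then $W$ has an aligned subspace of dimension at least $p+2+j-r_j$.*

**Lemma 3** *If $\mathcal F$ consists of one $C^5$ density, $p\ge5$ and $r_1\le3$, then $W$ has an aligned subspace of dimension at least $p$.*

**Lemma 4** *If $0\le k\le p-3$ and $W$ has an aligned subspace of dimension at least $p+1-k$, then $\mathcal F$ is of type $E_k$ or $N_k$.*

These lemmas are proved in the Appendix.

**Proof of Theorem 1:** Assume (c). Write $\mu_y=\mu+\Gamma\nu_y$ with $\nu_y\in\mathbb R^d$, and let $(u,z)$ or $(u,t,z)$ be the coordinates of $x-\mu$. The $u$-coordinate of $x-\mu_y$ is $u-\Gamma_1\nu_y$ for a fixed matrix $\Gamma_1$. The other coordinates are shifted by functions of $y$. Expanding $|u-\Gamma_1\nu_y|^2$ shows that (3) equals $e^{c^Tu}$, respectively $e^{-|u|^2/2}$, times a function of $y$ and

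$$T=(\Gamma_1^Tu,\ |u|^2,\ z),\qquad\text{respectively}\qquad T=(\Gamma_1^Tu,\ t-\gamma|u|^2,\ z).\tag{8}$$

For $k=0$ take $T=\Gamma_1^Tu$, with $u$ the standardized coordinates. This proves (b), which implies (a).

Assume (a). Suppose that $\psi_{f_i}(x_i)$, $0\le i\le d+k+1$, were affinely independent with all $x_i$ in one $d$-flat. The densities $f_i(x+x_i)$ would define a regression of order $d$ that needs $d+k+1$ coordinates, by Lemma 1 with $\xi=0$. Hence

$$r_d\le d+k+1\le p-2.\tag{9}$$

If $r(A)\le p$, adjoining a point at which some member of $W_A$ is nonzero increases $r$. Therefore $1\le r_0<r_1<\dots<r_d$, and $r_j\le j+k+1$ for $j\le d$.

If $r_{j+1}=r_j+1$ for some $j<d$, Lemma 2 gives an aligned subspace of dimension at least $p+1-k$.

Otherwise all increments are at least two, so $r_d\ge r_0+2d$. By (9) this forces $k=d$, $r_0=1$ and $r_1=3$. Since $r_0=1$, all members of $\mathcal F$ have the same score, so $\mathcal F$ has one member. Lemma 3 gives an aligned subspace of dimension at least $p\ge p+1-k$.

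In both cases (c) follows from Lemma 4. ∎

When (c) fails, the regressions that need more than $d+k$ coordinates are not isolated. Keep the densities $f_i$ of an affinely independent configuration and write $x_i=a+\Gamma\nu_i$. Affine independence then holds on a nonempty open set of $(a,\Gamma,\nu_0,\dots,\nu_{d+k+1})$. It holds almost everywhere if the $f_i$ are real analytic.

## 3 Reductions with $d+1$ Coordinates as a Characterization of Ellipticity

Model (1) lets the scale of $X|Y$ vary with $Y$. We say that $\mathcal F$ is *closed under rescaling* if it contains $f_\sigma(x)=\sigma^{-p}f(x/\sigma)$ for all $f\in\mathcal F$ and $\sigma>0$. This requirement removes both the tilt and the twist, and yields the converse of Theorem 1 in Bura and Forzani (2015).

**Theorem 2** *Let $\mathcal F$ be a nonempty family of regular densities closed under rescaling, with $1\le k\le d$ and $p\ge d+k+3$. Every regression of order $d$ has a sufficient reduction with $d+k$ coordinates if and only if, in one linear coordinate system, every member of $\mathcal F$ has the form $g(|u|^2,z)$ with $z\in\mathbb R^{k-1}$.*

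*In particular, for $p\ge d+4$, $d+1$ coordinates always suffice if and only if (3) is of the form (1) with a common $\Delta$.*

**Proof of Theorem 2:** The stated form is of type $E_k$, so it admits the reductions (8). Conversely, $\mathcal F$ has more than one member, so Theorem 1 applies without further smoothness. At every point,

$$\psi_{f_\sigma}(x)=\sigma^{-1}\psi_f(x/\sigma)\to0\qquad\text{as }\sigma\to\infty .$$

In type $N_k$ all members satisfy $\nabla_u\log f+2\gamma(\partial_t\log f)\,u=-u$. This contradicts the limit at any $u\ne0$. In type $E_k$, the vector $\nabla_u\log f-c$ is parallel to $u$. In the limit $c$ is parallel to every $u$, so $c=0$.

Let $u_0$ be the $u$-coordinate of $x=0$. For fixed $z$, both $f$ and $f_2$ are symmetric about $u=0$. Since $f_2$ is a dilation of $f$, it is also symmetric about $u=-u_0$. It is therefore invariant under translation by $2u_0$, and regularity gives $u_0=0$. Thus $u$ is linear in $x$. A shift of $z$ can be absorbed in $g$. ∎

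## 4 Sufficient Reductions for Jointly Distributed $X$ and $Y$

Bura and Forzani (2015, Proposition 1 and Appendix A.3) also showed that when $(X,Y)$ is jointly elliptical and $Y$ is scalar, one linear and one quadratic function of $X$ suffice. This holds whichever linear coordinate serves as the response. We can identify all smooth regular densities with that property. In this section, sufficiency means (4) with the joint density $f(x,y)$ in place of $f_{X|Y=y}(x)$.

**Theorem 3** *Let $Z\in\mathbb R^p$, $p\ge5$, have a regular $C^5$ density $f$. The regression of $Y$ on $X$ has a sufficient reduction with two coordinates in every linear coordinate system $Z=(X,Y)$ with scalar $Y$ if and only if $\{f\}$ is of type $E_1$ or $N_1$.*

**Proof of Theorem 3:** A coordinate system is a decomposition $Z=X+Yv$, with $X$ in a hyperplane $H$ through $0$ that does not contain $v$. If $\{f\}$ is of either type, restrict to $H$ the reduction of Theorem 1(b) for the line $\mathbb Rv$.

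Conversely, suppose that four points on a line with direction $v$ have affinely independent scores. For a generic $H$, the three differences of these scores remain independent as functionals on $H$. Write the points as $\xi+y_iv$ with $\xi\in H$. Lemma 1, applied on $H$ to $h_i(x)=f(x+y_iv)$, shows that three coordinates are needed. Hence $r_1\le3$, and Lemmas 3 and 4 complete the proof. ∎

## 5 Discussion

Under the assumptions of Theorem 1, a family of errors falls on one side of a dichotomy. Either some regression of order $d$ needs at least $2d+1$ coordinates, or the errors are elliptically contoured given at most $d$ linear coordinates. In the second case, no continuous reduction improves the worst-case number of coordinates attained by linear functions and one quadratic. The form of reduction found by Bura and Forzani is thus the general one in this range.

The requirement that a reduction exist for every position of the locations is essential. For one fixed subspace, any error with independent components along that subspace and a complement admits a linear reduction. The requirement is natural in dimension reduction, where the subspace is the unknown.

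The results concern exact sufficiency and do not address estimation. They do not cover densities with zeros or kinks, dimensions $p<d+k+3$, or reductions with more than $2d$ coordinates. We do not know whether the $C^5$ assumption in the boundary case can be lowered to $C^1$.

## Appendix

### A.1 Two properties of alignment

Fix $f$ and write $w(x)=w(f,x)$.

**(F) Common factor.** Let $U$ be aligned with $\ell$ for $f$ on $V$, and let $Z_\ell$ be the set of common zeros of the $\ell_w$. Then $w=\lambda\ell_w$ on $V\setminus Z_\ell$ for one continuous function $\lambda$, and every $w\in U$ vanishes on $V\cap Z_\ell$.

The first statement restates (7). For the second, let $x\in V\cap Z_\ell$ and $w\ne0$. Since $\dim U\ge2$, the hyperplane $\{\ell_w=0\}$ is not contained in $Z_\ell$. So $x$ is a limit of points of this hyperplane outside $Z_\ell$, and $w=0$ at those points.

**(G) Gluing.** Suppose that no nonzero member of $W$ vanishes identically on $V$. Let $U_1,U_2$ be aligned for $f$ on $V$ with $\ell^1,\ell^2$, and let $\dim(U_1\cap U_2)\ge2$. Then, after multiplying $\ell^2$ by a constant, $U_1+U_2$ is aligned for $f$ on $V$ with a map extending both.

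Take independent $w,w'\in U_1\cap U_2$. On the nonempty open set where $w\neq0$, we have $w'/w=\ell^1_{w'}/\ell^1_w=\ell^2_{w'}/\ell^2_w$. Unique factorization, applied to the homogenized affine functions, shows that $\ell^2_w$ is a constant multiple of $\ell_w^1$. After rescaling, both factors equal $\lambda=w/\ell^1_w$ off a hyperplane. There, every member of $U_1+U_2$ is $\lambda$ times an affine function. That function is unique because $\lambda\ne0$ on an open set, and it is nonzero for a nonzero member by the assumption on $V$. Identity (7) extends to $V$ by continuity.

### A.2 Proof of Lemma 2

We use the fundamental theorem of projective geometry in the following form (Faure 2002). An injective map between real projective spaces that sends lines into lines, and whose image is not contained in a line, is induced by an injective linear map.

Put $n=p+1-r_j\ge4$. Call a $j$-flat $A$ *maximal* if $r(A)=r_j$, so that $\dim W_A=n$. Maximal flats form an open set on which $W_A$ varies continuously, because $r_j$ independent evaluations remain independent when their points move slightly.

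A *box* is the set of flats spanned by points $a_0,\dots,a_j$ ranging over given open balls, chosen so that the points are always affinely independent. Boxes form a base for the topology on $j$-flats. By changing one point at a time, any two flats in a box are joined by a chain whose consecutive members $A,A'$ lie in a common $(j+1)$-flat. For such a pair,

$$\dim(W_A\cap W_{A'})\ge p+1-r_{j+1}=n-1\ge3.\tag{10}$$

Write $A\vee x$ for the flat spanned by $A$ and $x$. The hypothesis $r_{j+1}=r_j+1$ has the following consequence.

**(M)** If $A$ is maximal and evaluation at $(f,x)$ is nonzero on $W_A$, then on $W_A$ every evaluation at a point of $\mathcal F\times(A\vee x)$ is a multiple of it. In particular, $w\in W_A$ and $w(f,x)=0$ imply $w\in W_{A\vee x}$.

In Steps 1–3 we fix $f_0\in\mathcal F$ and write $w(x)=w(f_0,x)$ and $\psi=\psi_{f_0}$. Let $e_x$ be evaluation at $(f_0,x)$, and let $D_A$ be the open set of $x$ for which $e_x\neq0$ on $W_A$.

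**Step 1. Zero sets are flat.** Let $A$ be maximal, $V\subset D_A$ an open ball, and $w\in W_A$. We show that the zero set of $w$ in $V$, if nonempty, is the intersection of $V$ with a flat.

Let $x_1\ne x_2$ be zeros of $w$ in $V$, and fix $a\in A$. By (M), $w\in W_{A\vee x_1}$. For small $\epsilon>0$, the translate $A'=A+\epsilon(x_1-a)\subset A\vee x_1$ is maximal and $x_2\in D_{A'}$. By (M) again, $w\in W_{A'\vee x_2}$. So $w$ vanishes at

$$\xi=(1-s)x_2+s\{a+\epsilon(x_1-a)\}$$

for every real $s$. For small $|s|$ we have $\xi\in V$, so $w\in W_{A\vee\xi}$. The line through $a$ and $\xi$ contains the point

$$\frac{(1-s)x_2+s\epsilon x_1}{1-s+s\epsilon}.$$

These points cover a neighborhood of $x_2$ in the line through $x_1$ and $x_2$. The zeros of $w$ are therefore open and closed in the chord of $V$ through $x_1,x_2$, so they fill it.

The zero set thus contains the chord through any two of its points. It is convex, and by taking chords through a relative interior point we see that it equals the intersection of $V$ with its affine hull.

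**Step 2. Local alignment of $W_A$.** Take a maximal flat $A$. By (R), $\psi(D_A)$ contains a ball with a proper flat removed. By Baire's theorem there is an open ball $V$, with closure in $D_A$, such that $\psi(V)$ contains a nonempty open set $O$. No nonzero member of $W$ vanishes identically on $V$.

The inclusion $\overline V\subset D_A$ persists on an open set $\mathcal A$ of maximal flats. We show that, for every $A\in\mathcal A$, the space $W_A$ is aligned for $f_0$ on $V$ with affine functions that vanish on $A$.

Let $x\in V$ with $\psi(x)\in O$, and put $K_x=\{w\in W_A:w(x)=0\}$. This space has dimension $n-1\ge3$. A nonzero $w\in K_x$ is a nonconstant affine function of $\psi$ that vanishes at a point of $O$, so it takes both signs on $V$. By Step 1 its zero set in $V$ is $H(w)\cap V$ for a hyperplane $H(w)$. By (M), $H(w)\supset A\vee x$.

If $w_1,\dots,w_m\in K_x$ are independent, then for each $i$ there is a point of $V$ at which only $w_i$ is nonzero, because $O$ is open. Hence the equations of $H(w_1),\dots,H(w_m)$ are independent. Also, if $w$ is a nonzero combination of $w_1$ and $w_2$, then $H(w)\supset H(w_1)\cap H(w_2)$. The fundamental theorem therefore gives an injective linear map $\ell^x$ on $K_x$ with $H(w)=\{\ell^x_w=0\}$.

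Choose two such points $x_1,x_2$ with $e_{x_1},e_{x_2}$ independent on $W_A$. On $K_{x_1}\cap K_{x_2}$ the injective maps $\ell^{x_1}$ and $\ell^{x_2}$ are proportional at each vector, so they differ by a constant factor. After rescaling they extend to a linear map $\ell$ on $K_{x_1}+K_{x_2}=W_A$. Every $\ell_w$ vanishes on $A$.

Fix a nonzero $w_0\in K_{x_1}\cap K_{x_2}$ and let $\xi\in V\setminus H(w_0)$. Then $e_{x_1},e_{x_2},e_\xi$ are independent on $W_A$. So the kernel of $e_\xi$ in $W_A$ is the sum of its intersections with $K_{x_1}$ and $K_{x_2}$. The functional $w\mapsto\ell_w(\xi)$ vanishes on both intersections, and is therefore a multiple of $e_\xi$. This is (7) at $\xi$, and (7) follows on $V$ by continuity.

Finally, if $\ell_w=0$, then (7) makes $w$ vanish on $V$, so $w=0$. Thus $\ell$ is injective.

**Step 3. Gluing over nearby flats.** Among the boxes in $\mathcal A$, choose a box $\mathcal B$ for which

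$$U=\sum_{A\in\mathcal B}W_A$$

has the least dimension. Every smaller box then gives the same sum. Finitely many $W_A$ span $U$, and we join their flats by chains. By (10) and (G), $U$ is aligned for $f_0$ on $V$ with one map $\ell$. By (G), $\ell$ agrees on each $W_A$, up to a constant, with the map of Step 2. Hence

$$\ell_w=0\ \text{ on }A\qquad\text{for all }A\in\mathcal B,\ w\in W_A.\tag{11}$$

Let $L=\ell(U)$. Evaluations at the points of any open ball span the dual of $L$. By (11), evaluations at the points of a flat in $\mathcal B$ never do. We can therefore choose $a_0,\dots,a_j$ successively in the balls defining $\mathcal B$ so that their evaluations on $L$ are independent. Applying (11) to the flat they span gives

$$\dim U\ge n+j+1=p+2+j-r_j .$$

**Step 4. From local to global.** Let $\Omega$ be the largest open set on which $U$ is aligned with $\ell$ for all members of $\mathcal F$. We first prove a propagation rule.

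*Let $a\in A\in\mathcal B$ and $x=a+\tau(\xi-a)$ with $\tau\ne0$. Suppose that, for some $f$, the space $U$ is aligned with $\ell$ for $f$ near $x$, and evaluation at $(f,x)$ is nonzero on $U$. Then $\xi\in\Omega$.*

By (F), near $x$ we have $w(f,\cdot)=\lambda\ell_w$ with $\lambda\neq0$. Let $\xi'$ range over a small ball $N$ about $\xi$. Let $A'$ range over a small box in $\mathcal B$ about $A$, and take $a'\in A'$ near $a$. Then $x'=a'+\tau(\xi'-a')$ is near $x$, and (11) gives

$$w(f,x')=\lambda(x')\,\tau\,\ell_w(\xi'),\qquad w\in W_{A'}.$$

If some of these $\ell_w(\xi')$ is nonzero, (M) applies at $(f,x')$. Since $\xi'\in A'\vee x'$, every evaluation at $(f',\xi')$ is then a multiple of $w\mapsto\ell_w(\xi')$ on $W_{A'}$. If they are all zero, (7) is trivial at $\xi'$. So each $W_{A'}$ is aligned with $\ell$ on $N$ for every $f'\in\mathcal F$.

For a given $f'$, consecutive flats of a chain share a nonzero $w$, so both of their factors equal $w/\ell_w$ off a hyperplane. Finitely many $W_{A'}$ span $U$. Hence (7) holds for $U$ on a dense subset of $N$, and so on $N$. This proves the rule.

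Now fix $A\in\mathcal B$, $a\in A$ and $x\in V$. For small $\epsilon>0$, the flat $A+\epsilon(x-a)$ belongs to $\mathcal B$ and contains $a_1=a+\epsilon(x-a)$. Moreover $x=a_1+\tau(a-a_1)$ with $\tau=1-1/\epsilon\ne0$. The rule, with $f=f_0$, gives $a\in\Omega$. Thus $A\subset\Omega$.

Since $\dim U>\dim W_A$, evaluation at some $(f,a)\in\mathcal F\times A$ is nonzero on $U$. For any $\xi\in\mathbb R^p$ and small $\tau\ne0$, the point $a+\tau(\xi-a)$ meets the conditions of the rule. Hence $\Omega=\mathbb R^p$. ∎

### A.3 Proof of Lemma 3

Put $\phi=\log f$ and $\psi=\nabla\phi$. At a point $x$, let $P_i(v)=D^i\phi(x)[v,\dots,v]$. Differentials and gradients of the $P_i$ are taken in $v$, so that $\nabla P_{i+1}(v)=(i+1)\,\partial_v^i\psi(x)$. Since $r_1\le3$, the curve $t\mapsto\psi(x+tv)-\psi(x)$ and its derivatives lie in a two-dimensional subspace. For all $x$ and $v$ this gives

$$dP_2\wedge dP_3\wedge dP_4=0,\tag{12}$$

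$$\{\psi(x+v)-\psi(x)\}\wedge\nabla P_2(v)\wedge\nabla P_3(v)=0.\tag{13}$$

Let $V$ be the open set on which the Hessian $H_x$ of $\phi$ is negative definite. The maxima used to prove (R) have negative semidefinite Hessians, and their scores fill a ball. By Sard's theorem one of these Hessians is nonsingular, so $V\neq\emptyset$.

Call $x$ *axial* if some vector $\zeta\neq0$ satisfies $\zeta\wedge\nabla P_2(v)\wedge\nabla P_3(v)=0$ for all $v$. The axial points form a closed set.

**Step 1. At a nonaxial point of $V$, $P_4=cP_2^2$.** Choose coordinates with $P_2=-v^Tv$. Let $R=\mathbb C[v]/(v^Tv-1)$ be the coordinate ring of the complex sphere. It is an integrally closed domain, and its fraction field $K$ is a rational function field over $\mathbb C$.

Define the degree of a nonzero element of $R$ as the least degree of a polynomial representing it. A representative has least degree exactly when its leading form is not divisible by the irreducible polynomial $v^Tv$. Hence degree is additive, and $-\deg$ extends to a valuation of $K$. Since $x$ is nonaxial, $P_3\ne0$, and its degree in $R$ is $1$ or $3$.

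By (12), the field $\mathbb C(P_3,P_4)\subset K$ has transcendence degree one. By Gordan's extension of Lüroth's theorem (Schinzel 2000, Section 1.2), every subfield of transcendence degree one over $\mathbb C$ in a rational function field has a single generator $\theta$. Our valuation is nontrivial on $\mathbb C(\theta)$, so after a Möbius change of $\theta$ we may assume $\deg\theta>0$.

For $b\in\mathbb C$, the element $1/(\theta-b)$ has negative degree and is not in $R$. Since $R$ is integrally closed, $\theta-b$ vanishes along a prime divisor of the sphere. A rational function of $\theta$ with a pole at $b$ therefore cannot lie in $R$. Hence $P_3$ and $P_4$ are polynomials in $\theta$. In particular $\theta$ is integral over $R$, so $\theta\in R$, and $\deg\theta$ divides $\deg P_3$.

If $\deg\theta=1$, then on the sphere $P_3$ is a polynomial in a complex linear form $\zeta^Tv$. Thus $\zeta\wedge\nabla P_2\wedge\nabla P_3=0$ on the sphere, and everywhere by homogeneity. The real or imaginary part of $\zeta$ then makes $x$ axial.

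So $\deg\theta=3$, and $P_4=c+c'P_3$ on the sphere. Parity gives $c'=0$, and homogeneity gives $P_4=cP_2^2$.

**Step 2. Every point of $V$ is axial.** Otherwise there is a ball $N\subset V$ of nonaxial points. On $N$ we have $P_4=c(x)P_2^2$, where $c$ is $C^1$. Taking the gradient in $x$ and writing $\eta(v)=\partial_vc(x)$ gives

$$\tfrac15\,dP_5=P_2^2\,d\eta+\tfrac23\,cP_2\,dP_3 .$$

Exterior differentiation in $v$ gives

$$c\,dP_2\wedge dP_3=-3P_2\,dP_2\wedge d\eta .$$

If $c(x)\ne0$, then $x$ is axial, with $\zeta=\nabla c(x)$ when this is nonzero and with any $\zeta$ otherwise. Hence $c=0$ on $N$. So $\phi$ agrees on $N$ with a polynomial $C$ of degree exactly three.

Since $\phi$ is bounded above and $C$ is not, the vector $\zeta(\xi)=\psi(\xi)-\nabla C(\xi)$ is nonzero on a nonempty open set. Take $\xi$ in that set and $x\in N$, and put $v=\xi-x$. Identity (13) holds at $x$ for both $\phi$ and $C$. Subtracting,

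$$\zeta(\xi)\wedge H_xv\wedge\nabla P_3(v)=0 .$$

The cubic form $P_3$ of $C$ does not depend on the base point, and $H_xv=D^2C(\xi)v-\frac13\nabla P_3(v)$. Therefore

$$\zeta(\xi)\wedge D^2C(\xi)v\wedge\nabla P_3(v)=0$$

for an open set of $v$, and hence for all $v$. So the polynomial $C$ has an open set of axial points.

Axiality of $\xi$ for $C$ means that a matrix with entries polynomial in $\xi$ has a nonzero kernel. It therefore holds at every point, including the points of $N$. This is a contradiction.

**Step 3. Conclusion.** If $P_3=0$ throughout $V$, the Hessian is constant on each component of $V$. Such a component is then closed as well as open. So $\phi$ is a nondegenerate quadratic on $\mathbb R^p$, and $W$ itself is aligned.

Otherwise let $x$ lie in the nonempty open subset of $V$ where $P_3\ne0$. An odd nonzero form is not constant on the ellipsoid $P_2=-1$, so $\nabla P_2(v)$ and $\nabla P_3(v)$ are independent for generic $v$. By axiality their span is generically that of $H_xv$ and $\zeta$. By (13) and continuity, the space

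$$U_x=\{b^T(\psi(\cdot)-\psi(x)):\ b^T\zeta=0\}$$

is aligned on $\mathbb R^p$ with the affine functions $b^TH_x(\,\cdot-x)$. It has dimension $p-1$, and the common zeros of these affine functions form a line through $x$.

Take a second such point $x'$ off this line. Then $\dim(U_x\cap U_{x'})\ge p-3\ge2$, so $U_x+U_{x'}$ is aligned by (G). The two spaces of affine functions have different zero sets, so the sum has dimension at least $p$. ∎

### A.4 Proof of Lemma 4

Passing to a subspace, let $U$ be aligned with $\dim U=p+1-k\ge4$. All coordinate changes below depend only on $U$ and $\ell$, so they are common to the family.

**Case 1: $U$ contains the constant function $1$.** By (7), $\ell_w=w\ell_1$ for all $w\in U$. If $\ell_1$ were nonconstant, all $\ell_w$ would vanish on its zero hyperplane, contradicting injectivity. So every $w\in U$ is an affine function of $x$ that does not depend on $f$.

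In suitable linear coordinates $(u,z')\in\mathbb R^{p-k}\times\mathbb R^k$, this reads

$$\nabla_u\log f=-Mu+b(z'),$$

with $b$ affine. The matrix $M$ is symmetric because it is a negative Hessian, and it is positive definite because $f$ vanishes at infinity. Replacing $u$ by $M^{1/2}\{u-M^{-1}b(z')\}$ gives $f=e^{-|u|^2/2}g(z')$. This is type $N_k$ with $\gamma=0$, or type $N_0$ if $k=0$.

**Case 2: $U$ does not contain $1$.** Then $k\ge1$, and the map $c+v^T\psi_f\mapsto v$ is injective on $U$. Put $m=p+1-k$. In suitable linear coordinates $(u,z)\in\mathbb R^m\times\mathbb R^{k-1}$, the space $U$ is spanned by the components of $\nabla_u\log f-c$ for a fixed vector $c$. By (F),

$$\nabla_u\log f-c=\lambda_f\,\{Mu+b(z)\},\tag{14}$$

with $M$ constant and $b$ affine. The left side is zero wherever $Mu+b(z)=0$. By (R), for every fixed $z$ the vectors $Mu+b(z)$ span $\mathbb R^m$. In particular $\operatorname{rank}M\ge m-1$.

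Fix $f$ and $z$. Put $\chi(u)=\log f-c^Tu$ and $\omega=\{Mu+b(z)\}^Tdu$. On the nonempty open set where $d\chi\ne0$, we have $\ker d\chi=\ker\omega$. There $\chi$ is constant along the flows of smooth vector fields in $\ker\omega$, and hence along commutators of these flows. So the Lie brackets of such fields lie in $\ker\omega$, which means $\omega\wedge d\omega=0$.

This polynomial identity extends to all $u$. The form $d\omega$ is constant, and the values of $\omega$ span all covectors in dimension $m\ge3$. Hence $d\omega=0$, and $M$ is symmetric.

Let $q=\frac12u^TMu+b(z)^Tu$. By (14), for fixed $z$ the function $\chi$ is constant on every smooth curve on which $q$ is constant.

Suppose $M$ were indefinite. Choose $v$ with $v^TMv=0$ and $Mv\ne0$, and then $u$ with $v^T\{Mu+b(z)\}=0$. The function $q$ would be constant on the line $u+\mathbb Rv$, so $\log f$ would be affine on it. This contradicts regularity. Changing the sign of $\ell$ if necessary, we may assume $M\ge0$.

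If $M$ is positive definite, replace $u$ by $M^{1/2}\{u+M^{-1}b(z)\}$. For fixed $z$, the level sets of $q$ become spheres, which are connected. This gives (5).

If $M$ has rank $m-1$, split off a coordinate $t$ along its kernel. The coefficient of $t$ in $q$ is affine in $z$. It never vanishes, by the spanning property, so it is constant. After an affine change of coordinates, $q$ equals $|u|^2-t$ plus a function of $z$, with $u\in\mathbb R^{p-k}$. Its level sets are connected paraboloids, so

$$f=e^{c_1^Tu+c_2t}g_1(t-|u|^2,z)=e^{c_1^Tu+c_2|u|^2}g_2(t-|u|^2,z).$$

Since $f$ tends to zero along the paraboloid $t=|u|^2$, we have $c_2<0$. Shift and rescale $u$ so that the exponent becomes $-|u|^2/2$ plus a constant. The terms this creates in $t-|u|^2$ are absorbed by an affine change of $t$. The result is (6) with $\gamma=1$. ∎
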